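# Deciding the Existence of Horn Lemmas for Corecursive Resolution with Haskell 2010 Instance Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corecursive resolution gives finite evidence for a diverging type class query by proving auxiliary Horn lemmas coinductively. Such lemmas have so far been found by heuristics, whose failure does not show that no lemmas exist.

We prove that the existence of suitable Horn lemmas, with mutual recursion allowed, is decidable for ground queries over non-overlapping, simply kinded, single-parameter instances with Haskell 2010 heads. Instance contexts and the order of the kinds are unrestricted. The procedure always terminates, and it returns the lemmas and their evidence whenever they exist. It rests on a combinatorial criterion for provability, which also shows that a datatype of square matrices admits no Horn proof of its equality instance. The problem is not elementary. It becomes undecidable if we drop the kinds, allow two parameters, or allow nested constructors in heads.

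**Keywords:** Horn Clause Logic, Corecursion, Type Classes, Lemma Generation, Recursion Schemes, Cost Functions.

## 1 Introduction

Instance declarations in Haskell are Horn clauses, and a class constraint is solved by resolution with term-matching. The derivation becomes the dictionary that the program uses at run time. For nested datatypes this derivation is often infinite. For example, perfect trees, written as the fixed point of a higher-order functor, lead to the program $\Phi_{HPTree}$:

$$
\begin{array}{ll}
\kappa_{Int}: & Eq\ Int\\
\kappa_{Pair}: & (Eq\ x,\ Eq\ y)\Rightarrow Eq\ (x,y)\\
\kappa_{Mu}: & Eq\ (h\ (Mu\ h)\ a)\Rightarrow Eq\ (Mu\ h\ a)\\
\kappa_{HPTree}: & (Eq\ a,\ Eq\ (f\ (a,a)))\Rightarrow Eq\ (HPTree\ f\ a)
\end{array}
$$

The query $Eq\ (Mu\ HPTree\ Int)$ produces ever larger subgoals, so cycle detection [15] does not stop it. Fu, Komendantskaya, Schrijvers and Pond [11] solve it with the lemma $Eq\ x\Rightarrow Eq\ (Mu\ HPTree\ x)$, which has the guarded evidence

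$$\mu\alpha.\lambda\beta.\ \kappa_{Mu}\ (\kappa_{HPTree}\ \beta\ (\alpha\ (\kappa_{Pair}\ \beta\ \beta))).$$

They guess such lemmas by loop analysis and anti-unification. They also give a program on which this guess fails although lemmas exist, and they ask for a method that generates several lemmas with mutually recursive evidence. Later work on lemma discovery has also relied on heuristics [14].

Now consider a simple variant of Okasaki's square matrices [17]:

```haskell
data Nil a    = Nil
data Cons f a = Cons a (f a)
data Sq f a   = Zero (f (f a)) | Succ (Sq (Cons f) a)
```

The corresponding program $\Phi_{Sq}$ consists of $\kappa_{Int}$ and three further clauses:

$$
\begin{array}{ll}
\kappa_{Nil}: & Eq\ (Nil\ a)\\
\kappa_{Cons}: & (Eq\ a,\ Eq\ (f\ a))\Rightarrow Eq\ (Cons\ f\ a)\\
\kappa_{Sq}: & (Eq\ (f\ (f\ a)),\ Eq\ (Sq\ (Cons\ f)\ a))\Rightarrow Eq\ (Sq\ f\ a)
\end{array}
$$

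Resolution for $Eq\ (Sq\ Nil\ Int)$ again diverges without failing. We will see that this time no finite set of Horn lemmas proves the query.

This paper shows that an algorithm can tell the two situations apart. It applies to every non-overlapping, simply kinded program whose heads have the Haskell 2010 form $P\ (K\ x_1\dots x_m)$ (Theorem 2). The argument has three parts.

*1. What prevents a query from having Horn lemmas?* A lemma can hand only a bounded amount of newly built structure back to its caller. Section 3 turns this observation into an exact criterion for non-overlapping programs with linear heads. The only obstructions are failure and arbitrarily large *dives*, in which resolution reads deep into old structure while carrying large new structure.

*2. Which obstructions can higher-order model checking find?* In the simplest dives, called *crossings*, one large subterm is carried throughout. Section 4 reduces the existence of arbitrarily large crossings to the diagonal problem for recursion schemes.

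*3. How can the remaining obstructions be found?* The carried subterm may be replaced again and again during a dive. Section 5 shows that, when crossings are bounded, the kinds force the branches of the resolution tree to be interpretable in finite trees. Dives can then be detected with regular cost functions.

Sections 6 and 7 discuss related work and limitations. The longer proofs are in the appendices.

## 2 Preliminaries: Resolution with Horn Lemmas

We use the syntax of [11]. Terms are $t ::= x\mid K\mid t\ t'$, and atoms are $P\ t_1\dots t_m$. A Horn formula $B_1,\dots,B_m\Rightarrow A$, abbreviated $\underline B\Rightarrow A$, is universally quantified, and all its variables occur in $A$.

**Definition 1 (Program).** A program $\Phi$ is a finite set of labelled Horn formulas $\kappa:\underline B\Rightarrow A$, called clauses. No variable occurs twice in a head $A$, and no two heads have a common instance. A query $Q$ is a ground atom.

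We fix a number $\rho$ that bounds the size of $Q$ and of every atom in $\Phi$.

**Definition 2 (Resolution Tree).** Each node $v$ of the resolution tree carries an atom $A_v$, and the root carries $Q$. If $A_v=\sigma A$ for a clause $B_1,\dots,B_m\Rightarrow A$, the children of $v$ carry $\sigma B_1,\dots,\sigma B_m$. If no head matches, $v$ is *stuck*. The query is *valid* if no node is stuck.

We write $u\le v$ if $u$ lies on the branch from the root to $v$, and $[u,v]$ for the segment between them.

Evidence is given by $e ::= \kappa\mid\alpha\mid e\ e'\mid\lambda\alpha.e\mid\mu\alpha.e$. It is in head normal form, written $\mathrm{HNF}(e)$, if it has the shape $\lambda\underline\alpha.\kappa\ \underline e$ for a clause label $\kappa$. Corecursive resolution in an environment $\Delta$ of labelled Horn formulas has three rules:

$$
\frac{\Delta\vdash\sigma B_1\Downarrow e_1\quad\cdots\quad\Delta\vdash\sigma B_m\Downarrow e_m}{\Delta\vdash\sigma A\Downarrow e\ e_1\cdots e_m}\quad\text{if }(e:\underline B\Rightarrow A)\in\Delta
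$$

$$
\frac{\Delta,\alpha:A\vdash A\Downarrow e\qquad \mathrm{HNF}(e)}{\Delta\vdash A\Downarrow\mu\alpha.e}\ (\mathrm{Mu})
\qquad
\frac{\Delta,\underline\alpha:\underline B\vdash A\Downarrow e}{\Delta\vdash\underline B\Rightarrow A\Downarrow\lambda\underline\alpha.e}\ (\mathrm{Lam})
$$

The derivation of a Horn formula starts with Lam, which replaces its variables by fresh constants, the eigenvariables. All remaining goals are ground. Corecursion on Horn formulas is provided by the next definition.

**Definition 3 (Horn Proof).** A Horn proof of $Q$ consists of finitely many Horn lemmas $\Psi=(\alpha_1:H_1,\dots,\alpha_r:H_r)$ and derivations of

$$\Phi,\Psi\vdash H_i\Downarrow e_i\ \text{ with }\mathrm{HNF}(e_i)\quad(1\le i\le r),\qquad\qquad \Phi,\Psi\vdash Q\Downarrow e.$$

Its evidence is $\mathbf{letrec}\ \alpha_1=e_1,\dots,\alpha_r=e_r\ \mathbf{in}\ e$.

This is the calculus of [11] with the mutual recursion proposed in its concluding section. It includes the proofs in which lemmas are added one at a time: a lemma $\mu\alpha.e$ becomes the equation $\alpha=e$, and a lemma with no outer $\mu$ can be inlined.

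Kinds are $\tau ::= *\mid\tau\to\tau'$. Their order is given by $\mathrm{ord}(*)=0$ and $\mathrm{ord}(\tau\to\tau')=\max(\mathrm{ord}(\tau)+1,\mathrm{ord}(\tau'))$.

**Definition 4 (Kinded Program).** A program and query are *kinded* if the following hold.

- Every constructor has a kind, and every predicate takes one argument of a fixed kind.
- The clauses and the query are well kinded.
- Every head has the form $P\ (K\ x_1\dots x_m)$.

Bodies need not satisfy any termination condition, and lemmas need not be linear or well kinded. Both programs of Section 1 are kinded, as is the program $\Phi_M$ on which the heuristic of [11] fails.

## 3 A Criterion for Horn Provability

This section applies to all programs of Definition 1. We view an atom as a tree, with the predicate at the root and binary application vertices below it. We call its vertices *positions*, keeping the word *node* for the resolution tree. The *depth* of a position is the number of positions above it. Two positions are *disjoint* if neither is at or below the other.

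**Definition 5 (Reading, Birth and Copies).** Let $A_v=\sigma A$ be resolved with $\underline B\Rightarrow A$, and let the child $v'$ carry $\sigma B_i$.

- The non-variable positions of $A$ are *read* at $v$.
- The non-variable positions of $B_i$ are *born* at $v'$. All positions of $Q$ are born at the root.
- Any other position of $\sigma B_i$ lies in some $\sigma x$. It is a *copy* of the corresponding position of $\sigma A$, which is unique because $A$ is linear.

We close the copy relation under reflexivity and transitivity, and call its converse *origin*. Every position is a copy of exactly one newly born position, its *cell*, and is said to be born where that cell is born.

**Definition 6 (New Height).** Let $u\le x$. A position of $A_x$ is *$u$-old* if it was born at or before $u$, and *$u$-new* otherwise. We write $h_u(x)$ for the largest number of $u$-new positions on a downward path in $A_x$.

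Four facts follow directly from these definitions.

- **(P1)** A position is copied together with everything below it. Going down a path, births never get later, and at most $\rho$ positions have the same birth.
- **(P2)** If a position of $A_w$ has a copy read at $v$, then each position above it has a copy read in $[w,v]$.
- **(P3)** If $u\le y\le x$, then $h_y(x)\le h_u(x)\le h_u(y)+h_y(x)$.
- **(P4)** Along successive copies of a position of $A_u$, the number of $u$-old positions above it never increases. It drops by at most $\rho$ in one step.

**Definition 7 (Dive).** For $n\ge1$, an $n$-dive is a triple of nodes $u\le w\le v$ such that:

- **(D1)** some position of $A_w$ with at least $n$ $u$-old positions above it has a copy read at $v$;
- **(D2)** $h_u(x)\ge n$ for every $x\in[w,v]$.

For example, take $\Phi_{Sq}$ and put $f_0=Nil$ and $f_{i+1}=Cons\ f_i$. One branch passes through the following nodes:

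$$
A_u=Eq\ (Sq\ f_n\ Int),\qquad A_w=Eq\ (f_{2n}\ (f_{2n}\ Int)),\qquad A_v=Eq\ (Nil\ (f_{2n}\ Int)).
$$

The $Nil$ read at $v$ had $n$ $u$-old applications above it at $w$. The second copy of $f_{2n}$ has $n$ $u$-new applications and is present throughout $[w,v]$. So these nodes form an $n$-dive.

**Theorem 1 (Criterion).** Let $\Phi$ have linear, non-overlapping heads. A ground query has a Horn proof if and only if it is valid and, for some $n$, its resolution tree has no $n$-dive.

The proof is in Appendix A. It follows that $Eq\ (Sq\ Nil\ Int)$ has no Horn proof.

## 4 Detecting Crossings

From now on the program and query are kinded. In the dive above, a single subterm accounts for all of (D2).

**Definition 8 (Crossing).** An $n$-crossing is a triple $u\le w\le v$ that satisfies (D1) and in which some subterm of $A_w$ with $n$ $u$-new positions on a downward path has a copy in $A_v$.

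By (P1), an $n$-crossing is an $n$-dive.

**Proposition 1.** For a kinded program and query, it is decidable whether $n$-crossings exist for every $n$.

The proof is in Appendix B. Crossings are not the only obstruction, as the following kinded program shows:

$$
\begin{array}{ll}
\kappa_T: & (C\ (f\ Int),\ C\ (T\ (G\ f)))\Rightarrow C\ (T\ f)\\
\kappa_G: & C\ (B\ f\ a\ Int)\Rightarrow C\ (G\ f\ a)\\
\kappa_B: & (C\ (B\ f\ a\ (S\ b)),\ C\ (f\ b))\Rightarrow C\ (B\ f\ a\ b)\\
\kappa_Z: & C\ (Z\ a)
\end{array}
$$

A branch of the valid query $C\ (T\ Z)$ builds a chain $G\ (\cdots(G\ Z))$ and then removes one $G$ per round. In each round it may build a large term $b$ while still holding the previous large term $a$. Hence there are arbitrarily large dives. But each of these terms is discarded by the end of the next round, so crossings are bounded.

## 5 Deciding Horn Provability

In a kinded program, the positions read in $P\ (K\ t_1\dots t_m)$ are the root, the $m$ applications and $K$. We call them the *spine*, and call the roots of the $t_i$ the *arguments*. The order of a non-root position is the order of its kind. Let $k$ be the largest order of a constructor. Then every order is at most $k$, and the following holds.

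- **(P5)** An argument has smaller order than every spine position strictly below its parent.

Consider a finite branch of non-stuck nodes, numbered $0,\dots,L$ from the root. We call these numbers *times*. The *maker* of a position born at time $t+1$ is $t$, and the maker of the positions of $Q$ is $-1$.

**Definition 9 (Linked Branch).** The linked branch is the following structure on $\{-1,0,\dots,L\}$. It has the successor relation. Each time $t\ge0$ is labelled with the clause used and, if $t<L$, with the body atom followed. For each spine position $s$ of $A_t$ there is a *link* from $t$ to the maker of $s$, labelled with $s$ and with the position at which its cell was born.

A cell may be read arbitrarily often, as $HPTree$ is in $\Phi_{HPTree}$. The next definition singles out the reads that lead deep into a term. It depends on a parameter $\ell$.

**Definition 10 (Tall Position).** A position of $A_t$ is *tall* if it is the root, or if some position exactly $\ell$ levels below it has a copy read in $[t,L]$. A read or link is tall if its spine position is tall.

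**Lemma 1 (Few Tall Reads).** If there is no $n$-crossing and $\ell=(2k+3)(2n+\rho+1)$, then each cell has at most $2^\ell$ tall reads on any finite branch.

The reason is that kinds allow two traversals of the same term to alternate only $k$ times. One must therefore get far ahead of the other, which creates a crossing. A second use of the kinds then bounds the tree-width of the tall links, and all other links can be recovered from these.

To state the result we use monadic second-order logic (MSO). An *interpretation* is a tuple of MSO formulas that defines, in each finite labelled binary tree, a set of nodes and relations on that set. Its *image* is the class of structures so obtained.

**Proposition 2.** If a kinded program and query have no $n$-crossing for some $n$, then some interpretation has all their linked branches in its image.

**Proposition 3.** Given a kinded program, a query and an interpretation, it is decidable whether the linked branches in its image contain $n$-dives for every $n$.

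These three statements are proved in Appendices C and D. Together with Theorem 1 and Proposition 1, they give the main result.

**Theorem 2 (Decidability).** There is an algorithm that, given a kinded program and ground query, returns a Horn proof if one exists and otherwise reports that none exists.

*Proof.* Apply Proposition 1. If there are $n$-crossings for every $n$, answer no. Otherwise run three searches in parallel.

1. Enumerate finite derivations, and return the first Horn proof of the query.
2. Explore the resolution tree breadth first, and answer no on finding a stuck node.
3. Enumerate interpretations, and answer no if Proposition 3 reports $n$-dives for every $n$.

Every negative answer is correct by Theorem 1. If a Horn proof exists, the first search ends. If none exists, then by Theorem 1 there is a stuck node or there are $n$-dives for every $n$. In the first case the second search ends. In the second case the third search ends, at the latest when it reaches the interpretation of Proposition 2. ∎

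The restrictions in Definition 4 are all needed, and no elementary time bound is possible.

**Theorem 3 (Limits).** The problem of Theorem 2 is not elementary recursive. It becomes undecidable under any one of three relaxations: predicates with two arguments, nested constructors in heads, or the omission of kinds.

The proof is in Appendix E.

## 6 Related Work

*Corecursive resolution.* The calculus and the lemma generation problem come from Fu et al. [11], who generalise the cycle detection of Lämmel and Peyton Jones [15]. Farka et al. [9] prove soundness for greatest Herbrand models and give incompleteness examples. Basold et al. [2] and Komendantskaya et al. [14] study richer coinductive calculi, and the latter add further heuristics for finding lemmas. These works do not decide whether lemmas exist.

*Richer lemmas.* Quantified class constraints [4] and Fu's second-order types [10] go beyond Horn formulas. A negative answer from Theorem 2 does not exclude evidence in those languages.

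*Higher-order model checking.* Jochems et al. [12] decide inductive entailment for higher-order clauses with shallow linear heads, and relate it to the model checking of recursion schemes [13, 18]. Reading kinded clauses as a scheme, as we do in Appendix B, is in the same spirit. Such methods decide validity. Horn provability is a stronger property, as $\Phi_{Sq}$ shows.

*Boundedness problems.* We rely on the diagonal theorem of Clemente et al. [6] and on the cost functions of Colcombet and Löding [7]. Barozzini et al. [1] model-check cost automata on *safe* schemes and leave the unsafe case open. Instance declarations need not be safe: passing $Either\ e$ as an argument, with $e$ a variable of kind $*$, already violates safety. Proposition 2 lets us avoid that assumption. Deciding a boundedness problem by passing to finite trees follows the pattern of Blumensath et al. [3]. The stack in Appendix A is the usual pushdown reading of first-order recursion. The tree built in Appendix C resembles the justification pointers of game semantics [18].

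## 7 Conclusion and Future Work

For non-overlapping programs with linear heads, Horn lemmas prove exactly the valid ground queries whose dives are bounded. For kinded programs this condition is decidable, so lemma generation has a terminating and complete solution there.

**Future Work.** The algorithm is not a practical one, and we give no complexity upper bound for it. It would be useful to know the complexity at the low kind orders found in programs. We have also not decided the variant in which lemmas must be introduced one at a time. Our negative answers apply to that variant, but our positive answers may use mutual recursion.

## A Proof of Theorem 1

### A.1 A Horn Proof Bounds Dives

Fix a Horn proof, and let $\mathcal H$ consist of its lemmas and the clauses of $\Phi$. Associate a finite set $D$ of atoms with each $(\Gamma\Rightarrow p)\in\mathcal H$. For a clause, take $D=\Gamma$. For a lemma, take the atomic goals of its derivation, with eigenvariables turned back into variables. Then:

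- (a) $p$ is an instance of a clause head, and the corresponding instances of the body atoms lie in $D$;
- (b) each $q\in D\setminus\Gamma$ equals $\sigma p'$ for some $(\Gamma'\Rightarrow p')\in\mathcal H$ with $\sigma\Gamma'\subseteq D$.

Property (a) is the HNF condition. For (b), note that a goal closed by a $\mu$-bound variable is resolved with a clause at the binder, again by HNF. The derivation of $Q$ similarly gives a set $D\ni Q$ that satisfies (b) with $\Gamma=\emptyset$.

**The stack.** We follow any branch of the resolution tree with a stack of calls. A *call opened at $a$* is a member $\Gamma\Rightarrow p$ of $\mathcal H$ such that $A_a$ is an instance of $p$. Its *current atom* at $x\ge a$ is obtained by resolving $p$ itself along the branch from $a$ to $x$. At the bottom of the stack is a call for $Q$, opened at the root.

On arrival at a node $x$, every call on the stack will have a current atom, and that of the top call will lie in its set $D$. We proceed as follows.

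1. Pop the top call for as long as its current atom lies in its $\Gamma$.
2. Write the current atom of the remaining top call as $\sigma p'$, using (b), and push $\Gamma'\Rightarrow p'$.
3. Take the next step of the branch. By (a), the current atom of the new call lies in its own set $D$.

While the new call is open, the current atom of its caller is $\sigma$ applied to its own. This holds because matching is stable under substitution and heads do not overlap. When the call is popped, the caller's atom therefore lies in $\sigma\Gamma'\subseteq D$. The invariant is preserved, and by (a) no node is stuck.

By induction along the branch, the positions of $A_x$ at or below variables of a call's current atom are exactly the copies of the positions at or below variables of its head. They are not read while the call is open.

**The bound.** Let $M$ bound the size of all atoms in $\mathcal H$ and in the sets $D$. Suppose that $(u,w,v)$ is an $n$-dive with $n>M$. Then $u<v$, since $h_u(u)=0$.

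Consider the stack just after the push at $v$. Take the topmost call opened at a node $a\le u$, and let the next call be opened at $b$. Thus $a\le u<b\le v$. At $b$, the current atom of the first call lies in its set $D$, so $h_u(b)\le h_a(b)\le M$. By (D2), $b<w$.

The second call is still open when the position of (D1) is read at $v$. So the origin of that position in $A_b$ is a non-variable position of the call's head, and has depth at most $M$. By (P4), it has at most $M$ $u$-old positions above it at $w$. This contradicts (D1).

### A.2 Bounded Dives Give a Horn Proof

Suppose the query is valid and has no $n$-dive. We may assume $n\ge\rho$.

Let $\pi$ have depth $7n$ in $A_s$. Say that a copy of $\pi$ in $A_x$ *surfaces*, relative to $s$, if its depth is less than $3n$ and $h_s(x)<n$.

**Claim 1.** If a copy of $\pi$ is read at $v$, then one of its origins surfaces in $[s,v]$.

*Proof.* Follow the copies from $\pi$ to the read. The number of $s$-old positions above them starts at $7n$ and ends below $\rho\le n$. Let $w$ be the last node at which it is at least $n$. By (P4), it is less than $2n$ throughout $[w,v]$. Since $(s,w,v)$ is not an $n$-dive, some $x\in[w,v]$ has $h_s(x)<n$. The depth at $x$ is then less than $3n$. ∎

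**The lemmas.** A *cut* at a node $a$ is a set $Z$ of pairwise disjoint positions of $A_a$, each with a *stamp* $s(z)\le a$, such that:

- all members have depth at most $7n$, and every position of depth $7n$ is at or below a member;
- each $z\in Z$ is a copy of a position of depth $7n$ in $A_{s(z)}$, and none of its origins surfaces in $[s(z),a]$.

Surfacing is always understood relative to the stamp. An *exit* of $(a,Z)$ is a minimal node $x\ge a$ at which a copy of some member of $Z$ surfaces. The node $a$ itself is not an exit. The *region* of $(a,Z)$ consists of the nodes $y\ge a$ with no exit strictly before $y$.

For $y$ in the region, let $q_y$ be $A_y$ with all copies of each $z\in Z$ replaced by a variable $X_z$. By Claim 1, these copies are not read at a non-exit node $y$ of the region. As heads are linear, the clause used at such a node also matches $q_y$, and it yields the atoms $q_{y'}$ of the children $y'$.

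The positions of $q_y$ have depth at most $h_a(y)+7n$. At an exit $x$, (P3) gives $h_a(x)<n$. Hence

$$H(a,Z)\ =\ \{q_x\mid x\text{ is an exit}\}\Rightarrow q_a$$

is a Horn formula whose atoms have depth at most $8n$. Up to renaming there are finitely many such formulas. Let $\Psi$ list all those that arise from cuts.

The empty set is a cut at the root, and it has no exits. So $Q$ is itself in $\Psi$, and it remains to derive each lemma.

**The derivations.** Fix a cut $(a,Z)$. Let $W$ be the set of nodes $y$ of its region with $h_a(y)<2n$, and put $E=\{q_y\mid y\in W\}$. The set $E$ is finite, and $W$ contains $a$ and all exits.

**Claim 2.** Let $y\in W$ be a non-exit and $b$ a non-exit child of $y$. Then $q_b=\sigma p'$ for some lemma $\Gamma'\Rightarrow p'$ of $\Psi$ with $\sigma\Gamma'\subseteq E$.

*Proof.* Define a cut $Z'$ at $b$. Its *inherited* members are the copies in $A_b$ of members of $Z$ that have depth at most $7n$, with their old stamps. Its *fresh* members are the positions of depth $7n$ not at or below an inherited member, with stamp $b$. No inherited member has surfaced, because no exit lies in $[a,b]$. Write $q'_x$ for the atoms associated with $(b,Z')$.

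Every copy in $A_b$ of a member $z$ of $Z$ is at or below some $z'\in Z'$ with $s(z')\ge s(z)$. Thus $q_b=\sigma q'_b$ for some $\sigma$.

Within the region of $(b,Z')$, each later copy of $z$ stays at or below a copy of such a $z'$. If the former surfaces, so does the latter, by (P3). So the region of $(b,Z')$ is contained in that of $(a,Z)$, and $q_x=\sigma q'_x$ throughout it. It suffices to show that $h_a(x)<2n$ for each exit $x$ of $(b,Z')$.

If an inherited member surfaces at $x$, then $h_a(x)<n$. Suppose instead that a fresh member $z'$ surfaces, so that $h_b(x)<n$. Let $\pi$ be the position of depth $4n$ above $z'$ in $A_b$. Since $h_a(b)<2n+\rho\le3n$, there are at least $n$ $a$-old positions above $\pi$.

The position $z'$ lies $3n$ levels below $\pi$, while its surfacing copy has depth less than $3n$. So a copy of $\pi$ was read at some $v$ with $b\le v<x$. As $(a,b,v)$ is not an $n$-dive, some $y'\in[b,v]$ has $h_a(y')<n$. By (P3),

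$$h_a(x)\le h_a(y')+h_{y'}(x)\le h_a(y')+h_b(x)<2n.\qquad∎$$

To derive $H(a,Z)$, apply Lam and resolve $q_a$ with its clause. Each subgoal is a hypothesis, or is reduced by Claim 2 to atoms of $E$.

To derive $q\in E$, use a hypothesis or an enclosing Mu assumption if one equals $q$. Otherwise $q=q_y$ for a non-exit $y\in W$. In that case apply Mu, resolve with the clause used at $y$, and continue as before.

Each atom of $E$ is assumed at most once along a path, so the derivation is finite. The lemma and every use of Mu begin with a clause, so all HNF conditions hold. ∎

## B Proof of Proposition 1

A recursion scheme is a finite set of simply typed rules $F\ x_1\dots x_r\to t$ that generate trees of first-order terminal symbols. We use two known results.

- **(S1)** The languages of finite trees generated by nondeterministic schemes are effectively closed under linear tree transductions, and hence under intersection with regular languages. It is decidable whether such a language contains, for every $n$, a tree in which each letter of a given set occurs at least $n$ times [6, Theorems 2.1 and 3.1].
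- **(S2)** Fix a deterministic scheme and a regular set of finite paths. The closed applicative terms of ground type whose generated tree contains such a path form an effectively regular set. This is the finite intersection type characterisation of reachability [5, 13].

**The scheme.** We allow positions to carry the tags $new$, $1$ and $2$. A tag $\gamma$ on a subterm $t$ of kind $\tau$ is written $I_{\gamma,\tau}\ t$. For $t$ of kind $\tau_1\to\dots\to\tau_r\to *$, put $\hat t=t\ d_{\tau_1}\dots d_{\tau_r}$, where the $d_\tau$ are dummy symbols. Only finitely many kinds are needed. Consider the deterministic scheme

$$
\begin{array}{rcl}
d_\tau\ \underline y&\to&\mathsf{stop}\\
I_{\gamma,\tau}\ x\ \underline y&\to&\mathsf{tag}_{\gamma,\tau}\ (x\ \underline y)\\
K\ x_1\dots x_r&\to&\mathsf{con}_K\ \widehat{x_1}\cdots\widehat{x_r}\ \ \widehat{b_1}\ \widehat{b_1^+}\cdots\widehat{b_l}\ \widehat{b_l^+}
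\end{array}
$$

Here $r$ is the full arity of $K$. The terms $b_j$ are those of the body atoms of all clauses with a head $P\ (K\ x_1\dots x_m)$. The term $b_j^+$ is $b_j$ with every non-variable position tagged $new$.

The tree generated by $\hat t$ first lists the tags on the spine of $t$. Their kinds identify the spine positions that carry them. It then shows the head constructor. The first $r$ children of that constructor describe the arguments, and the others describe the resolvents. Tags pass to resolvents exactly as positions are copied.

**Reachable atoms.** Let $\mathcal R$ be the set of atoms $A_w$ with their $u$-new non-root positions tagged $new$, taken over all $u\le w$.

Start the scheme from the term of $Q$, and let every nonterminal also rewrite to $\bot$. It then generates the finite prefixes of its tree. A linear transducer can follow a branch in such a prefix, keeping the current predicate in its state so that it takes only legal steps. It first uses children $b_j$, and after a guessed node $u$ it uses children $b_j^+$. At a guessed node $w$ it rebuilds the tagged atom from the spine tags and argument children, rejecting if it meets $\bot$. By (S1), $\mathcal R$ is effectively a scheme language.

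**Marked atoms.** Let $\mathcal M$ be the set of tagged atoms with one tag $1$ and one tag $2$ from which some branch reads a position tagged $1$ in an atom that still contains a tag $2$.

This property asks for a path of the following form in the generated tree. The path takes legal steps until it sees tag $1$ on a spine for which a clause exists. It then finds tag $2$, either on that spine or through argument children. Such paths form a regular set, so $\mathcal M$ is effectively regular by (S2).

Finally, apply a linear transduction to $\mathcal R$. It guesses the tags $1$ and $2$ and checks membership in $\mathcal M$. It emits a letter $a$ for each non-root position above tag $1$ that is not tagged $new$. It emits a letter $b$ for each position tagged $new$ on a guessed path down from tag $2$.

There are $n$-crossings for every $n$ exactly when $a$ and $b$ are simultaneously unbounded in the resulting language. This is decidable by (S1). ∎

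## C Proofs of Lemma 1 and Proposition 2

Fix a finite branch and assume that there is no $n$-crossing. Put $g=2n+\rho+1$, so that $\ell=(2k+3)g$. Every origin of a tall position is tall. By (P2), so is its parent. In particular, the tall spine positions form an upper segment of the spine.

### C.1 Few Tall Reads

A root cell is read only once. Suppose another cell $c_0$ has more than $2^\ell$ tall reads. There are at most $2^\ell$ paths of length $\ell$ below it. So two of these reads, at times $t_1<t_2$, are witnessed by the same path of cells $c_0,\dots,c_\ell$. Each leads to a read of $c_\ell$. Let $e$ be the earlier of the times of these two reads of $c_\ell$.

Trace both reads of $c_\ell$ back to time $t_1$. This gives two complete copies of the path in $A_{t_1}$. Their top positions are different, since one is read at $t_1$ and the other survives to $t_2$. They carry equal subterms, so they are disjoint.

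For $t\in[t_1,e]$, let $U_t$ and $V_t$ be the highest surviving positions of the two traced paths. Let their cells be $c_{i(t)}$ and $c_{j(t)}$. These positions remain disjoint. We have $i(t_1)=j(t_1)=0$. The index $i$ changes only when $U_t$ is read, and $j$ only when $V_t$ is read.

**The traversals alternate at most $k$ times.** Consider the route from $U_t$ to $V_t$ in $A_t$, including its ends but omitting their lowest common ancestor. It has a $U$ side and a $V$ side. Let $m(t)$ be the least order of a position on it.

A position of order $m(t)$ on the route is never on the spine. Indeed, if the route meets the spine, it contains the argument of the common ancestor, and (P5) applies. Also, each non-spine position on the route has a copy on the same side of the next route. So $m$ never increases, and while it is constant a position of least order persists on the same side.

If $U_t$ is read, the whole $U$ side is on the spine, so all positions of least order are on the $V$ side. If $V_{t'}$ is read at a later time $t'$, they are all on the $U$ side. Hence $m(t')<m(t)$. The same holds with $U$ and $V$ exchanged. Thus $[t_1,e]$ splits into at most $k+1$ intervals, in each of which only one index changes.

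**One traversal gets ahead.** At time $e$, one index exceeds $\ell-\rho$. If $|i-j|<g$ held throughout, each interval would increase its moving index by less than $2g$. Both indices would then stay below $2g(k+1)<\ell-\rho$. So at some time $x$ they differ by at least $g$. The two cases are now symmetric, and we assume $i(x)\ge j+g$, where $j=j(x)$.

Let $u\le t_1$ be the birth of $c_{j+n+\rho}$. By (P1), the cells $c_j,\dots,c_{j+n-1}$ are $u$-new, and the cells from $c_{j+n+\rho}$ onwards are $u$-old.

On the first path in $A_{t_1}$, the position of $c_{j+2n+\rho}$ has at least $n$ $u$-old positions above it. It has a copy read at some $v<x$. On the second path, the position of $c_j$ survives to $x$, so it has a copy in $A_v$. Hence $(u,t_1,v)$ is an $n$-crossing, a contradiction. This proves Lemma 1. ∎

### C.2 Tall Links Have Bounded Tree-Width

Here "bounded" means bounded independently of the branch. Let $\mathcal G$ be the graph of tall links. It contains the successor edges, because the root of $A_t$ is made by $t-1$. Each time makes at most $\rho$ cells and reads at most $\rho$ positions. By Lemma 1, $\mathcal G$ has bounded degree.

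Define a spanning tree of $\mathcal G$ rooted at $-1$: the parent of $t$ is the maker of the lowest tall spine position of $A_t$. Fix $r\ge0$, and let $S$ be the subtree rooted at $r$. We bound the number of tall links leaving $S$.

Colour the times in $S$ black and the other times white. Give each position the colour of its maker. Then every time $t\ge0$ other than $r$ has the colour of its lowest tall spine position.

A *border* is a tall non-root position whose colour differs from that of its parent. A cell is *critical* if one of its copies is a border.

**Claim 3.** Each critical cell occurs as an argument of some $A_t$ such that either $t=r$, or the spine of $A_t$ contains a border of larger order.

*Proof.* Take an earliest border copy $y$ of the cell. As $A_0$ has only one colour, $y$ lies in some $A_{t+1}$.

If $y$ and its parent were both born at $t+1$, they would have the same colour. If both were copied from $A_t$, the origin of $y$ would be an earlier border. So the parent is made by $t$, and $y$ is a copy of a tall argument $a$ of $A_t$ whose colour differs from that of $t$.

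By the choice of $y$, the argument $a$ is not a border. Its parent $s$ is therefore a tall spine position with the colour of $a$. If $t\ne r$, the lowest tall spine position has the other colour. So there is a border on the spine strictly below $s$. By (P5), it has larger order than $a$. ∎

Let $N_j$ count the critical cells of order at least $j$. A border on the spine is a tall read of a critical cell. Claim 3 and Lemma 1 therefore give

$$N_{k+1}=0,\qquad N_j\le\rho+\rho\,2^\ell N_{j+1}.$$

So $N_0$ is bounded. If a tall link from $t\ne r$ has exactly one end in $S$, then the tall part of the spine of $A_t$ has both colours and contains a border. Hence at most $\rho(1+2^\ell N_0)$ tall links leave $S$.

For each $t$, form a bag consisting of $t$ and the ends of all tall links whose path in the spanning tree passes through $t$. These bags form a tree decomposition of $\mathcal G$. Their size is bounded, since the tree has bounded degree and each tree edge carries boundedly many such paths.

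### C.3 Recovering the Other Links

Write positions as words, with $1$ for a right child. The following *tracing walk* finds the cell of a position $\pi$ of $A_t$, using whichever links are available.

Let $B$ be the body atom followed at time $t-1$, or $Q$ if $t=0$. If $\pi$ is a non-variable position of $B$, it is born at $t$ and the walk ends.

Otherwise $\pi=\pi'\omega$, where $B$ has a variable $x_i$ at $\pi'$. Call $\omega$ the *remainder*. Let $s$ be the spine position of $A_{t-1}$ whose right child is the $i$-th argument.

- If the link for $s$ is available, let it name the position $s'$ born at time $m+1$. *Jump* to the position $s'1\omega$ of $A_{m+1}$.
- Otherwise, *step* to the position $s1\omega$ of $A_{t-1}$.

Both moves go to an earlier origin of $\pi$. After a jump, the next remainder is a suffix of $\omega$, because $s'$ is a non-variable position of its body atom.

Now start at a spine position, with only the tall links available. Every position visited has a copy that is read. In a step, $s$ is not tall, so (P2) gives $|1\omega|<\ell$. All remainders therefore have length less than $\ell+\rho$.

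The walk thus needs only finitely many states, and its outcome is MSO-definable by transitive closure. So all links are uniformly MSO-definable from the labels, the successor relation and the tall links.

Every class of structures of bounded tree-width lies in the image of an interpretation [8]. Apply this to the structures of C.2, and compose with the definitions just obtained. This proves Proposition 2. ∎

## D Proof of Proposition 3

Cost MSO extends MSO with atoms $|X|\le N$, which must occur positively. We use the theorem of Colcombet and Löding [7]: for a cost MSO sentence, it is decidable whether some value of $N$ makes it true in all finite trees over a given ranked alphabet.

When all links are available, the tracing walk only jumps, so remainders never grow. The cell of any position of bounded depth is therefore MSO-definable.

**Recognising linked branches.** An MSO sentence can require the following.

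- The structure is a finite successor chain with appropriate labels.
- For each spine position of the head named at a time $t$, there is exactly one link from $t$, and it points backwards. There are no other links.
- Tracing that position ends in the linked cell, and this cell carries the symbol required by the head.

A walk from time $t$ consults only links from earlier times. By induction on $t$, the sentence holds exactly in the linked branches of the given query.

**Expressing (D2).** A cell is given by its maker and one of finitely many positions. So MSO can quantify over sets of cells. The tracing walk defines the child relation on cells, and hence the descendant relation.

Consider the sets of $u$-new cells that are reachable from the root cell of $A_x$ and linearly ordered by descent. The number $h_u(x)$ is the largest size of such a set.

**Expressing (D1).** Take a non-root spine position $s$ of $A_t$ that was born at or before $w\le t$. Its origin in $A_w$ has a parent. The following finite-state walk finds the corresponding read of that parent.

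Start with the parent of $s$ in $A_t$, and remember which child is being followed. If this parent was born at or before $w$, stop: parent and child are then both copied from $A_w$.

Otherwise the parent was made by some $m\ge w$. The child is older, so it stands at a variable $x_i$ of the body atom followed at $m$. Move to the spine position of $A_m$ whose right child is the $i$-th argument, follow that child, and repeat.

The result is again a spine position born at or before $w$, so the walk can be iterated. This defines in MSO the set of cells above the origin of $s$ in $A_w$. Distinct positions on a path have distinct cells. So the $u$-old cells in this set give exactly the count in (D1).

**The sentence.** A branch has no $(N+1)$-dive exactly when the following holds. For all $u\le w\le v$ and every $u$-old spine position of $A_v$, at least one of these is true:

- at most $N$ $u$-old cells lie above its origin in $A_w$;
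- for some $x\in[w,v]$, every set that measures $h_u(x)$ has size at most $N$.

The size bounds occur positively. Replacing each set of cells by its set of makers changes sizes by a factor of at most $\rho$, which does not affect boundedness.

We obtain a cost MSO sentence saying that, if the structure is a linked branch, it satisfies these bounds. Translate this sentence through the interpretation and apply [7]. No value of $N$ works exactly when the linked branches in the image contain $n$-dives for every $n$. ∎

## E Proof of Theorem 3

A finite resolution tree without stuck nodes is a Horn proof with no lemmas. A query with a stuck node has no Horn proof, by Theorem 1.

**Lower bound.** It is not elementary recursive to decide whether a closed simply typed term $M$ of type $*\to*\to*$ normalises to $\lambda xy.x$ [16, 19].

Apply $\eta$-expansion and $\lambda$-lifting to $M$. This gives an applicative term $M'$ and non-recursive equations $K\ \underline x=b$ of ground type. Turn each equation into a clause $C\ b\Rightarrow C\ (K\ \underline x)$. Add the fact $C\ Yes$, and no clause for $No$.

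This program is kinded. Resolution of $C\ (M'\ Yes\ No)$ performs head reduction and terminates. So this query has a Horn proof exactly when $M$ normalises to $\lambda xy.x$.

**Undecidability.** The deterministic two-counter machines that accept from zero counters are recursively inseparable from those that reject. It therefore suffices to simulate such machines, with a fact for the accepting state and no clause for the rejecting state.

With two arguments, represent a configuration by $P_q\ x\ y$. An increment of the first counter is the clause $P_{q'}\ (S\ x)\ y\Rightarrow P_q\ x\ y$. A test with decrement is the pair of clauses

$$P_{q'}\ x\ y\Rightarrow P_q\ (S\ x)\ y,\qquad P_{q''}\ Z\ y\Rightarrow P_q\ Z\ y.$$

With nested constructors in heads, use $P_q\ (Pair\ x\ y)$ instead.

Without kinds, represent a configuration by $C\ (K_q\ x\ y)$. Increments are as before, and a test with decrement becomes

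$$
\begin{array}{ll}
C\ (x\ (K_q^0\ y)\ (K_q^1\ y))\Rightarrow C\ (K_q\ x\ y), &\\
C\ a\Rightarrow C\ (Z\ a\ b), & C\ (K_{q''}\ Z\ y)\Rightarrow C\ (K_q^0\ y),\\
C\ (b\ x)\Rightarrow C\ (S\ x\ a\ b), & C\ (K_{q'}\ x\ y)\Rightarrow C\ (K_q^1\ y\ x).
\end{array}
$$

The second counter is treated symmetrically. In all three encodings the heads are linear and non-overlapping, and only the stated restriction is relaxed. ∎
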